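# A short proof of the $O(n^3L)$ bound for primal-dual path following in convex quadratic programming

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Monteiro and Adler that a convex quadratic program in standard form, with $n$ variables, integer data and a constraint matrix of full row rank, can be solved in $O(\sqrt n L)$ path following iterations and $O(n^3L)$ arithmetic operations. As in their paper, the size $L$ is defined through subdeterminants and is supposed known, and each operation has unit cost. We keep their iteration and its parameters. The error caused by an outdated Jacobian is a small fraction of the step, so it can be absorbed into the inequality which bounds the step. One rounding argument on the original data then serves for both initialization and termination.

*Key words:* Interior-point methods, convex quadratic programming, path following, rank-one updates, linear complementarity.

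## 1. Introduction

Monteiro and Adler [13] showed that a primal-dual path following algorithm solves convex quadratic programs in $O(\sqrt nL)$ iterations and $O(n^3L)$ arithmetic operations. Their main theorem [13, Theorem 4.1] says that a Newton step stays near the central path even if the Jacobian is evaluated at a point whose coordinates are off by ten percent. The purpose of this paper is to prove that theorem, and the complexity bound built on it, more simply. They appear below as Theorems 4.1 and 6.1. Apart from elementary linear algebra, we use only the optimality conditions and the Frank–Wolfe theorem.

Saving work by rank-one updates is an idea of Karmarkar [7], which Gonzaga [6] combined with path following. The $O(n^3L)$ bound was also obtained by Kojima, Mizuno and Yoshise [9] for monotone linear complementarity problems, and by Goldfarb and Liu [4] with a primal method. Several later treatments aim at simplicity. Mehlhorn and Saxena [12] treat linear programming with exact Newton steps. Lee and Vempala [10] allow an approximate Jacobian, again for linear programming, and control it by a hyperbolic cosine potential. Wu and Braatz [14] analyze rank-one updates for box-constrained problems. Ma, Végh and Vladu [11] give a very short analysis of a modified Newton step, whose matrix is formed at the current iterate.

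Our proof differs from that of [13] in three places.

1. *The step.* We rescale so that the primal iterate is the vector of ones, and regard the outdated Jacobian as an error in the right-hand side. The length $\rho$ of the step then satisfies $\rho\le \frac15+\frac\rho6+\frac\rho{10}$, and the theorem follows at once. This replaces four lemmas, the square-root scaling matrix, and the bounds on the products of the approximate variables.
2. *The updates.* They are counted by the $\ell_1$ norm of the relative error of the approximation. This replaces the logarithmic estimate in the appendix of [13].
3. *The start and the finish.* Our auxiliary problem is never solved exactly, and its subdeterminants are never estimated. Its last iterate is rounded directly to a solution of the original problem.

Several ingredients are borrowed. The scaling is the usual affine scaling, also used in [11]. Errors in the right-hand side of the Newton system are studied by Gondzio [5], who assumes a bound on them. Charging updates to the movement of the iterates goes back to [6, 7]; see also [1]. The auxiliary problem is that of Kojima, Megiddo, Noma and Yoshise [8], and rounding by passing to a basic solution is classical (cf. [9]). What we contribute is the short form of the first two arguments and the arrangement of the third.

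Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the main theorem and the rounding. In Section 5 we count operations, and in Section 6 we remove the need for a starting point. Section 7 contains some remarks.

## 2. Theoretical background

Let $A$ be an $m\times n$ matrix of rank $m$ and let $Q$ be symmetric positive semidefinite. With $A,Q,b,c$ integral, we study

$$\text{(P)}\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}.$$

Its dual (D) is to maximize $b^Ty-\frac12x^TQx$ subject to $-Qx+A^Ty+z=c$, $z\ge0$. The following facts are classical [2, 3].

**Proposition 2.1.** (a) *A vector $x$ is optimal for* (P) *if and only if there are $y,z$ with*

$$Ax=b,\qquad -Qx+A^Ty+z=c,\qquad x,z\ge0,\qquad x^Tz=0. \tag{2.1}$$

*In that case $(x,y,z)$ is optimal for* (D).

(b) *If* (P) *is feasible and its objective is bounded below on the feasible set, then* (P) *has an optimal solution.*

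Let $W$ be the set of points $w=(x,y,z)$ which satisfy the first two equations of (2.1) and have $x>0$, $z>0$. The products $xz$ and quotients $x/z$ of vectors are taken componentwise. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm.

As in [13], the size of (P) is

$$L=\lceil\log_2(1+\sigma)\rceil+\lceil\log_2(1+\|c\|_\infty)\rceil+\lceil\log_2(1+\|b\|_\infty)\rceil+\lceil\log_2(m+n)\rceil,$$

where $\sigma$ is the largest absolute value of a minor of $\left[\begin{smallmatrix}Q&A^T\\A&0\end{smallmatrix}\right]$. We suppose that $L$ is known; any known upper bound may be used in its place throughout. Put $\Lambda=2^L$.

It is convenient to write (2.1) without free variables. Let $N=n+2m\le3n$ and

$$M=\begin{bmatrix}Q&-A^T&A^T\\A&0&0\\-A&0&0\end{bmatrix},\qquad q=\begin{pmatrix}c\\-b\\b\end{pmatrix}.$$

For $u=(x,y',y'')$ and $y=y'-y''$ we have $Mu+q=(Qx-A^Ty+c,\ Ax-b,\ b-Ax)$. Hence (2.1) is equivalent to the complementarity problem

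$$v=Mu+q,\qquad u,v\ge0,\qquad u^Tv=0. \tag{2.2}$$

Note that $u^TMu=x^TQx\ge0$. Also, $M$ is obtained from the matrix defining $\sigma$ by repeating rows and columns and changing their signs. Therefore

$$\text{every minor of $M$ has absolute value at most }\Lambda,\qquad N\le2\Lambda,\qquad \|q\|_1\le2\Lambda. \tag{2.3}$$

## 3. The algorithm

The algorithm of [13] maintains a point $w\in W$, a parameter $\mu>0$ and positive vectors $\tilde x,\tilde z$ such that

$$\|xz-\mu e\|\le0.1\mu, \tag{3.1}$$

$$|x_i-\tilde x_i|\le0.1\tilde x_i,\qquad |z_i-\tilde z_i|\le0.1\tilde z_i,\qquad i=1,\dots,n. \tag{3.2}$$

For a new parameter $\hat\mu$, the direction $\Delta w=(\Delta x,\Delta y,\Delta z)$ is the solution of

$$\tilde z\,\Delta x+\tilde x\,\Delta z=xz-\hat\mu e, \tag{3.3.a}$$

$$A\Delta x=0,\qquad -Q\Delta x+A^T\Delta y+\Delta z=0. \tag{3.3.b}$$

Equations (3.3.b) give

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0. \tag{3.4}$$

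The coefficient matrix $J$ of (3.3) is nonsingular for all positive $\tilde x,\tilde z$. Indeed, if the right-hand side is zero, then $\Delta z=-(\tilde z/\tilde x)\Delta x$, so (3.4) forces $\Delta x=\Delta z=0$. Then $\Delta y=0$ because $A$ has rank $m$.

**Algorithm 3.1.**

*Step 0:* Take $\varepsilon>0$, and take $w\in W$ and $\mu=\mu_0>0$ satisfying (3.1).

*Step 1:* Stop if $x^Tz\le\varepsilon$.

*Step 2:* Select positive $\tilde x,\tilde z$ satisfying (3.2).

*Step 3:* Solve (3.3) with $\hat\mu=(1-0.1/\sqrt n)\mu$.

*Step 4:* Replace $(w,\mu)$ by $(w-\Delta w,\hat\mu)$ and return to Step 1.

The analysis of the iterations (Theorem 4.1, Corollary 4.1 and Proposition 5.1) uses only that $A$ has rank $m$ and that $x^TQx\ge0$ for all $x$. Thus $Q$ may be nonsymmetric there, and $m$ may be zero. We take advantage of this in Section 6.

## 4. Convergence results

We begin with the main theorem. It is Theorem 4.1 of [13], with $3/11$ in place of $0.28$ and with a range of values allowed for $\hat\mu$.

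**Theorem 4.1.** *Let $w\in W$, $\mu>0$ and $\tilde x,\tilde z>0$ satisfy* (3.1) *and* (3.2), *and let $(1-0.1/\sqrt n)\mu\le\hat\mu\le\mu$. Let $\Delta w$ solve* (3.3) *and put $\hat w=(\hat x,\hat y,\hat z)=w-\Delta w$. Then*

(a) *$\|\Delta x/x\|\le3/11$, $\ \|\Delta z/z\|\le3/11$ and $\hat w\in W$;*

(b) $\|\hat x\hat z-\hat\mu e\|\le0.1\hat\mu$;

(c) $\hat x^T\hat z\le1.1n\hat\mu$.

**Proof.** The estimates will use only (3.1), (3.2), (3.3.a), the bounds on $\hat\mu$, and $\Delta x^T\Delta z\ge0$. Divide $x,\tilde x,\Delta x$ by $x$, multiply $z,\tilde z,\Delta z$ by $x/\mu$, and divide $\mu,\hat\mu$ by $\mu$. This preserves those relations, as well as $\Delta x/x$ and $\hat x\hat z/\hat\mu$. So we may assume that $x=e$ and $\mu=1$. Then

$$\|z-e\|\le\tfrac1{10},\qquad \|z-\hat\mu e\|\le\tfrac15,\qquad |\tilde x_i-1|\le\tfrac19,\qquad |\tilde z_i-z_i|\le\tfrac{z_i}9\le\tfrac{11}{90}.$$

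Let $\rho=(\|\Delta x\|^2+\|\Delta z\|^2)^{1/2}$, and let

$$\eta=(\tilde z-z)\Delta x+(\tilde x-e)\Delta z$$

be the error due to the approximation. Since $11^2+10^2<15^2$, the Cauchy–Schwarz inequality gives $\|\eta\|\le(11\|\Delta x\|+10\|\Delta z\|)/90\le\rho/6$. Equation (3.3.a) reads

$$z\Delta x+\Delta z=z-\hat\mu e-\eta. \tag{4.1}$$

From $\Delta x^T\Delta z\ge0$ and (4.1) we obtain

$$\rho\le\|\Delta x+\Delta z\|=\|(z-\hat\mu e)-\eta-(z-e)\Delta x\|\le\frac15+\frac\rho6+\frac\rho{10},$$

so $\rho\le3/11$. Using (4.1) again, $\hat x\hat z=(e-\Delta x)(z-\Delta z)=\hat\mu e+\eta+\Delta x\Delta z$. Hence

$$\|\hat x\hat z-\hat\mu e\|\le\frac\rho6+\frac{\rho^2}2\le\frac{10}{121}<0.09\le0.1\hat\mu.$$

This proves (b) and the bound on $\Delta x/x$. The relations listed at the start are symmetric in $x$ and $z$, so the same bound holds for $\Delta z/z$. Thus $\hat x,\hat z>0$, and $\hat w\in W$ by (3.3.b). Finally, (b) gives $\hat x_i\hat z_i\le1.1\hat\mu$ for each $i$, and (c) follows. □

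**Corollary 4.1.** *Algorithm* 3.1 *stops after at most $\max\{0,\lceil10\sqrt n\,\ln(1.1n\mu_0/\varepsilon)\rceil\}$ iterations.*

**Proof.** By Theorem 4.1, every iterate lies in $W$ and satisfies (3.1). After $k$ iterations we therefore have $x^Tz\le1.1n\mu_0\exp(-0.1k/\sqrt n)$. □

We now pass to exact solutions. For the rest of the paper, fix

$$\varepsilon=1/(8\Lambda^3),\qquad R=2\Lambda^2.$$

The next result allows a small violation $p$ of the equations in (2.2).

**Proposition 4.1.** *Suppose we are given $u,v,p\ge0$ with*

$$v=Mu+p+q,\qquad u^Tv\le\varepsilon,\qquad e^Tp\le\varepsilon.$$

*Then a solution $(u^*,v^*)$ of* (2.2) *with $u^*\le Re$ can be computed in $O(n^3)$ operations.*

**Proof.** The vector $\xi=(u,v,p)\ge0$ satisfies $G\xi=q$, where $G=[-M\ \ I\ \ {-I}]$. Mark the positions of all the $p_i$ and, for each $i$, the position of the smaller of $u_i,v_i$ (either one in a tie). Keep the marks fixed, and let $\ell$ be the linear function which sums the marked components. By the Cauchy–Schwarz inequality and (2.3),

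$$\ell(\xi)\le e^Tp+\sum_i\sqrt{u_iv_i}\le\varepsilon+\sqrt{N\varepsilon}<1/\Lambda.$$

Let $V$ be the space of vectors $d$ with $Gd=0$ which vanish wherever $\xi$ does. As long as $V$ contains some $d\ne0$, choose its sign so that $\ell(d)\le0$ and $d$ has a negative component. This is possible because $\ell$ has nonnegative coefficients. Move $\xi$ along $d$ until one more component becomes zero. Such a move preserves $G\xi=q$, $\xi\ge0$ and $\ell(\xi)<1/\Lambda$.

A basis of $V$ is found initially in $O(N^3)$ operations. For each new zero of $\xi$, one elimination step updates it in $O(N^2)$ operations. There are at most $3N$ new zeros, so we reach $V=\{0\}$ in $O(N^3)$ operations.

The columns of $G$ in the support of $\xi$ are now independent, and they extend to a nonsingular $N\times N$ submatrix of $G$. Up to sign, each minor of $G$ is $0$, $1$ or a minor of $M$. By Cramer's rule and (2.3), every nonzero component of $\xi$ lies between $1/\Lambda$ and $\Lambda\|q\|_1\le R$. Since $\ell(\xi)<1/\Lambda$, all marked components vanish. Hence the final vector has the form $(u^*,v^*,0)$ with $(u^*)^Tv^*=0$, as required. □

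**Corollary 4.2.** *If a starting point with $\mu_0=2^{O(L)}$ is given, then $O(\sqrt nL)$ iterations of Algorithm* 3.1 *and $O(n^3)$ further operations solve* (P) *and* (D).

**Proof.** The number of iterations comes from Corollary 4.1. At the last iterate, apply Proposition 4.1 to $u=(x,y^+,y^-)$, $v=(z,0,0)$ and $p=0$, where $y^\pm$ are the positive and negative parts of $y$. □

## 5. Choosing $\tilde x$ and $\tilde z$

We carry out Step 2 by the rule of [13].

**Updating scheme 5.1.** Start with $(\tilde x,\tilde z)=(x,z)$. In Step 2, *reset* $(\tilde x_i,\tilde z_i)$ to $(x_i,z_i)$ for each index $i$ at which (3.2) fails.

**Proposition 5.1.** *Under this scheme, the first $k$ iterations contain at most $6\sqrt n\,k$ resets and can be performed in $O(n^3+n^{2.5}k)$ operations.*

**Proof.** The quantity

$$\Phi=\|x/\tilde x-e\|_1+\|z/\tilde z-e\|_1$$

is nonnegative and is initially zero. A reset lowers it by more than $0.1$. By (3.2) and Theorem 4.1(a), Step 4 raises it by at most

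$$\|\Delta x/\tilde x\|_1+\|\Delta z/\tilde z\|_1\le1.1\sqrt n\,\bigl(\|\Delta x/x\|+\|\Delta z/z\|\bigr)\le0.6\sqrt n.$$

This gives the number of resets.

We store the inverse of the whole matrix $J$, whose order is at most $3n$. Computing it the first time takes $O(n^3)$ operations. A reset changes one row of $J$ and leaves it nonsingular, so the Sherman–Morrison formula updates the inverse in $O(n^2)$ operations. The rest of an iteration also takes $O(n^2)$ operations. □

In particular, the computation in Corollary 4.2 takes $O(n^3L)$ operations in all.

## 6. Initialization

For a general problem (P), the set $W$ may be empty. Following [8], we confine $u$ to a box and run Algorithm 3.1 on the system

$$v=Mu+p+q,\qquad s=2Re-u,\qquad u,p,v,s>0. \tag{6.1}$$

This describes a set of the form $W$, in dimension $2N$ and with no constraints $Ax=b$. Here $x=(u,p)$ and $z=(v,s)$, the role of $c$ is played by $(q,2Re)$, and the role of $Q$ by $\left[\begin{smallmatrix}M&I\\-I&0\end{smallmatrix}\right]$. The quadratic form of this matrix is $u^TMu\ge0$, as required in Section 3.

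A starting point can be written down. Let $r=RMe+q$ and $T=100\Lambda^5$. By (2.3), $\|r\|\le RN^2\Lambda+2\Lambda\le0.1T$. Take

$$u=s=Re,\qquad p=Te,\qquad v=Te+r,\qquad \mu_0=RT. \tag{6.2}$$

Then (6.1) holds. Moreover $xz-\mu_0e=(Rr,0)$, so (3.1) holds too.

**Lemma 6.1.** *If* (2.2) *has a solution, then every point of* (6.1) *satisfies $R\,e^Tp\le u^Tv+p^Ts$.*

**Proof.** Applying Proposition 4.1 to a solution of (2.2), with $p=0$, we get a solution $(u^*,v^*)$ with $u^*\le Re$. For any point of (6.1) we then have $u-u^*\ge Re-s$ and $(u-u^*)^T(v-v^*)\le u^Tv$. Therefore

$$0\le(u-u^*)^TM(u-u^*)=(u-u^*)^T(v-v^*-p)\le u^Tv-(Re-s)^Tp.\qquad\square$$

We can now prove the complexity bound.

**Theorem 6.1.** *Let* (P) *and its size $L$ be given as in Section* 2. *In $O(\sqrt nL)$ iterations of Algorithm* 3.1 *and $O(n^3L)$ arithmetic operations, one can find optimal solutions of* (P) *and* (D), *or else determine that* (P) *is infeasible, or determine that it is unbounded.*

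**Proof.** Run Algorithm 3.1 with Updating scheme 5.1 on (6.1), starting from (6.2). The dimension is at most $6n$, and $N\mu_0/\varepsilon=2^{O(L)}$. By Corollary 4.1 and Proposition 5.1, we reach a point with $u^Tv+p^Ts\le\varepsilon$ within the stated bounds.

If $e^Tp\le\varepsilon$, then Proposition 4.1 yields a solution of (2.2), and hence optimal solutions of (P) and (D).

If $e^Tp>\varepsilon$, then (2.2) has no solution, by Lemma 6.1. By Proposition 2.1, (P) is then infeasible or unbounded. To decide which, repeat the computation with $c=0$, which preserves (2.3). The new objective is nonnegative, so the new problem has an optimal solution exactly when (P) is feasible. □

## 7. Remarks

Up to the distinction between infeasibility and unboundedness, the proof of Theorem 6.1 uses only that $M$ and $q$ are integral, that $u^TMu\ge0$ for all $u$, and that (2.3) holds. It therefore solves any such complementarity problem, or shows that it has no solution, in $O(N^3L)$ operations. This is the bound of Kojima, Mizuno and Yoshise [9].

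Theorem 4.1 permits $\lceil\sqrt n\rceil$ in place of $\sqrt n$ in Step 3, so rational operations and comparisons suffice. Like [13], we count these operations and do not estimate the lengths of the intermediate numbers.

## References

[1] K.M. Anstreicher and R.A. Bosch, "Long steps in an $O(n^3L)$ algorithm for linear programming," *Mathematical Programming* 54 (1992) 251–265.

[2] W.S. Dorn, "Duality in quadratic programming," *Quarterly of Applied Mathematics* 18 (1960) 155–162.

[3] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly* 3 (1956) 95–110.

[4] D. Goldfarb and S. Liu, "An $O(n^3L)$ primal interior point algorithm for convex quadratic programming," *Mathematical Programming* 49 (1991) 325–340.

[5] J. Gondzio, "Convergence analysis of an inexact feasible interior point method for convex quadratic programming," arXiv:1208.5960 (2012).

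[6] C.C. Gonzaga, "An algorithm for solving linear programming problems in $O(n^3L)$ operations," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989) pp. 1–28.

[7] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538 (Springer, Berlin, 1991).

[9] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming* 44 (1989) 1–26.

[10] Y.T. Lee and S.S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734 (2021).

[11] H. Ma, L.A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815 (2026).

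[12] K. Mehlhorn and S. Saxena, "A still simpler way of introducing the interior-point method for linear programming," arXiv:1510.03339 (2015).

[13] R.D.C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Mathematical Programming* 44 (1989) 43–66.

[14] L. Wu and R.D. Braatz, "A quadratic programming algorithm with $O(n^3)$ time complexity," arXiv:2507.04515 (2025).
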